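# Extreme-PLS with several directions: recovery by deflation and factorial decay of the scree plot

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme-PLS extracts several directions by deflation, chooses each threshold by maximizing a tail correlation, and reads the number $K$ of directions from the scree plot of the maximal correlations. We determine the asymptotic behaviour of this procedure in the multi-index inverse regression model. The links are regularly varying with distinct indices, the response and the signal have tail-indices below $1/2$, and the noise is lighter-tailed than the signal but otherwise arbitrarily dependent on the response. The candidate numbers of exceedances fill a window of fixed ratio $e^w$, under a condition relating their spacing to the noise. All $K$ directions are then recovered, with explicit rates, because the selected thresholds repel each other like Leja interpolation points. The same mechanism makes the scree plot misleading. For $1\le r<K$, its $(r+1)$th value is asymptotically at most $(ew/(8r))^re^{o(r)}$, however strong the signal, and the constant $e/8$ is sharp. A rescaled plot estimates $K$ consistently when a moment order of the noise is given.

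*Keywords:* Extreme-value analysis, Dimension reduction, Partial Least Squares, Deflation, Threshold selection, Leja points.

*2020 MSC:* 62G32, 62H25, 62H12, 41A05.

## 1. Introduction

Describing how the large values of a response $Y$ depend on a covariate $X\in\mathbb R^p$ is difficult when $p$ is large, since few observations are informative. Several methods therefore replace $X$ by a small number of projections adapted to the tail of $Y$. Tail versions of sufficient dimension reduction are developed in [1, 12]. Extreme-PLS (EPLS), due to Bousebata, Enjolras and Girard [7], follows the Partial least squares principle instead: it maximizes the covariance between a projection of $X$ and $Y$ above a high threshold.

The existing theory of EPLS deals with one direction, in the model $X=g(Y)\beta+\varepsilon$ with $\mathbb E\|\varepsilon\|^q<\infty$. Asymptotic normality is proved in [7] at a deterministic threshold $y_n$ with about $k_n$ exceedances, and the normalized estimator is shown in [3] to have error $o_P(k_n^{-1/2})$. For weighted variants with functional covariates, the rate $(n/k_n)^{1/q}/g(y_n)$ is obtained in [13] under a second-order condition, the threshold being an order statistic of deterministic rank. Remark 5 of that paper indicates that, with two links, the first direction follows the heavier one. Missing and serially dependent data are treated in [14], again at deterministic thresholds.

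Section 4 of [7] also proposes an algorithm for $K$ directions. It selects the threshold that maximizes a tail correlation, projects the estimated direction out of $X$, and starts again. The number $K$ is then read from the plot of the successive maximal correlations by Cattell's scree test [8]. To our knowledge, no guarantee is available for any of these steps. One may even doubt that they work: at the threshold just used, the deflated covariate has *exactly zero* covariance with $Y$. We thus ask where the further directions come from, and what the scree plot measures.

Under the assumptions listed in Section 2, the answer is as follows. The algorithm interpolates the curve of tail covariances, viewed as a function of the threshold, and each new direction is that of an interpolation remainder. Maximizing the correlation keeps the interpolation nodes apart, and this is enough to recover every direction (Theorem 1). However, the scree value is then the relative size of an interpolation remainder. It does not depend on the amplitude of the signal and decays factorially along the true directions, at a speed governed by the window of candidate thresholds (Theorem 2). Undoing one normalization yields a consistent estimator of $K$ for a given $q$ (Theorem 3).

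Some ingredients come from other fields. Ordering directions by their tail-indices goes back to Meerschaert and Scheffler [19], who use the eigenvectors of an unsupervised moment matrix. The dependence of an inverse regression on the threshold is exploited in [1], under linearity conditions. Greedy selection of interpolation nodes underlies Leja points [18], their relaxed versions [2, 5] and empirical interpolation [4]. We use the Harish-Chandra formula [16] for total positivity as in [15].

Section 2 presents the procedure and the assumptions. The directions are studied in Section 3, the scree plot in Section 4 and the estimation of $K$ in Section 5. Section 6 evaluates the limits in the setting of the application of [7], and Section 7 discusses the scope of the results. All proofs are in the Appendix.

## 2. Multi-index EPLS procedure

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The responses are sorted as $Y_{(1)}>\dots>Y_{(n)}$, and $X_{(i)}$, $\varepsilon_{(i)}$ are their concomitants. We write $\operatorname{cov}_k$ and $\sigma_k$ for the empirical covariance and standard deviation, with divisor $k$, over the first $k$ sorted observations. The candidate numbers of exceedances form the set
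$$\mathcal K_n=\{k\in d_n\mathbb N:\ e^{-w}k_n\le k\le k_n\},$$
where $w>0$ is fixed and $k_n,d_n$ are positive integers. In [7, Section 6], $k_n=150$, $d_n=1$ and $w=\log3$.

The procedure starts from $P_0=I_p$. For $\ell=1,\dots,p$ and $k\in\mathcal K_n$, let
$$u_\ell(k)=\frac{P_{\ell-1}\operatorname{cov}_k(X,Y)}{\|P_{\ell-1}\operatorname{cov}_k(X,Y)\|},\qquad \hat\rho_\ell(k)=\frac{\operatorname{cov}_k(u_\ell(k)^tX,Y)}{\sigma_k(u_\ell(k)^tX)\,\sigma_k(Y)},$$
both being set to zero if $P_{\ell-1}\operatorname{cov}_k(X,Y)=0$. Let $\hat k_\ell$ be any maximizer of $\hat\rho_\ell$, and put
$$\Xi_\ell=\hat\rho_\ell(\hat k_\ell),\qquad \hat\beta_\ell=u_\ell(\hat k_\ell),\qquad P_\ell=P_{\ell-1}-\hat\beta_\ell\hat\beta_\ell^t.$$
The residuals of [7] are the vectors $P_\ell X_i$, and the scree plot is $\ell\mapsto\Xi_\ell$. The recursion is a Gram–Schmidt orthogonalization, which gives at once the following fact.

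**Proposition 1.** *$P_\ell$ is the orthogonal projector whose kernel is spanned by $\operatorname{cov}_{\hat k_j}(X,Y)$, $j\le\ell$. In particular, $\hat\rho_\ell(\hat k_j)=0$ for all $j<\ell$.*

Hence any information on a second direction must come from a change of threshold. The model is that of [7]:

(M$_K$) $X=\sum_{j=1}^Kg_j(Y)\beta_j+\varepsilon$, where $\beta_1,\dots,\beta_K$ are orthonormal and $K\le p$ are fixed.

Let $F$ be the distribution function of $Y$, $U(t)=F^{\leftarrow}(1-1/t)$ and $y_n=U(n/k_n)$. Denote by $RV_c$ the class of eventually positive functions that are regularly varying with index $c$.

(A$_1$) $F$ is continuous and $1-F\in RV_{-1/\gamma}$ with $0<\gamma<1/2$.

(A$_2$) $g_j\in RV_{c_j}$ with $1/(2\gamma)>c_1>\dots>c_K>0$.

(A$_3$) $\mathbb E\|\varepsilon\|^q<\infty$ for some $q>1/(\gamma c_K)$.

(A$_4$) $k_n\to\infty$, $k_n/n\to0$, $d_n/k_n\to0$ and $(n/d_n)^{1/q}=O(g_K(y_n))$.

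The noise is neither centered nor independent of $Y$, and no second-order condition is imposed. The bounds $\gamma<1/2$ and $\gamma c_1<1/2$ make the tail correlations well defined. They are weaker than the condition $2\gamma(c_1+1)<1$ of [7], and they imply $q>2$. For $d_n=1$, the last part of (A$_4$) follows from the bias condition of [7, Theorem 1] applied to $g_K$. For any intermediate sequence $k_n$, it holds with some spacing $d_n=o(k_n)$.

## 3. Directions: Consistency and rates

Introduce the exponents $\lambda_0=1/2-\gamma$ and $\lambda_j=1/2-\gamma c_j$, so that $0<\lambda_1<\dots<\lambda_K<1/2$. Define the scales
$$s_j=\frac{\gamma c_j}{1-\gamma c_j}\,g_j(y_n),\qquad s_{K+1}=(n/k_n)^{1/q},\qquad \theta_j=\frac{s_{j+1}}{s_j},\qquad 1\le j\le K.$$
By (A$_2$) and (A$_3$), every $\theta_j$ tends to zero. Thresholds are measured on the scale $x=\log(k_n/k)\in[0,w]$. We let $\hat x_\ell=\log(k_n/\hat k_\ell)$ and $\hat{\mathbf x}_r=(\hat x_1,\dots,\hat x_r)$.

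Let $0\le r<K$ and let $\mathbf x=(x_1,\dots,x_r)$ have distinct coordinates. By Lemma 1 below, there is a unique linear combination $H_{\mathbf x}$ of $e^{-\lambda_1z},\dots,e^{-\lambda_{r+1}z}$ that vanishes at $x_1,\dots,x_r$ and is normalized by
$$f_{\mathbf x}(z):=\lambda_0H_{\mathbf x}(z)-H_{\mathbf x}'(z)=e^{-\lambda_{r+1}z}-\sum_{j=1}^r\alpha_j(\mathbf x)e^{-\lambda_jz}.\tag{1}$$
This defines the coefficients $\alpha_j(\mathbf x)$. Set
$$\rho_{\mathbf x}(x)=\sqrt{2\lambda_0}\,|H_{\mathbf x}(x)|\Big(\int_x^\infty f_{\mathbf x}^2(z)\,dz\Big)^{-1/2}.\tag{2}$$

**Proposition 2.** *Assume (M$_K$) and (A$_1$)–(A$_4$). There is $\delta>0$ such that, with probability tending to one, $|\hat x_i-\hat x_j|\ge\delta$ for all $i<j\le K$. Moreover, for $0\le r<K$,*
$$\max_{k\in\mathcal K_n}\big|\hat\rho_{r+1}(k)-\rho_{\hat{\mathbf x}_r}(\log(k_n/k))\big|=o_P(1),\qquad \Xi_{r+1}=\max_{[0,w]}\rho_{\hat{\mathbf x}_r}+o_P(1).$$

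For $r=0$, the function (2) is the constant $2\sqrt{\lambda_0\lambda_1}/(\lambda_0+\lambda_1)$. The first threshold is therefore not determined at first order, and all our results hold wherever it falls. Note that (2) involves neither the noise nor the amplitudes of the links.

Let $Q_\ell$ be the orthogonal projector whose kernel is spanned by $\beta_1,\dots,\beta_\ell$. Put $\kappa_\ell=\alpha_\ell(\hat{\mathbf x}_\ell)$ for $1\le\ell<K$, and $\kappa_0=\kappa_K=\theta_0=0$.

**Theorem 1.** *Assume (M$_K$) and (A$_1$)–(A$_4$). There are random signs $\varsigma_\ell$ such that, for $1\le\ell\le K$,*
$$\varsigma_\ell\hat\beta_\ell=\beta_\ell-\kappa_{\ell-1}\theta_{\ell-1}\beta_{\ell-1}+\kappa_\ell\theta_\ell\beta_{\ell+1}+o_P(\theta_{\ell-1}+\theta_\ell),$$
*and, in operator norm, $\|P_\ell-Q_\ell\|=\kappa_\ell\theta_\ell+o_P(\theta_\ell)$. With probability tending to one, $\kappa_1,\dots,\kappa_{K-1}$ belong to a fixed compact subset of $(0,\infty)$.*

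Each direction is thus contaminated by its two neighbours, at exact rates given by the ratios of consecutive links. These errors cancel in the whole subspace:
$$\|P_K-Q_K\|=o_P\big((n/k_n)^{1/q}/g_K(y_n)\big).$$
This is the single-index rate of [13] for the weakest link, as if the $K-1$ stronger ones were absent. For $K=1$, it covers the data-driven threshold.

The heuristic of [7] is that deflation removes the components already found. This holds for the directions but not for the scores: an error of order $g_2/g_1$ along $\beta_1$, once multiplied by $g_1(Y)$, is as large as $g_2(Y)$. Let $L_\ell(y)=\varsigma_\ell\hat\beta_\ell^t\sum_jg_j(y)\beta_j$ be the signal part of the $\ell$th score.

**Corollary 1.** *Under the assumptions of Theorem 1, for $\ell\le K$ and locally uniformly in $z\in\mathbb R$,*
$$\frac{L_\ell(y_ne^{\gamma z})}{s_\ell}=\frac{1-\gamma c_\ell}{\gamma c_\ell}e^{\gamma c_\ell z}-\sum_{j<\ell}\alpha_j(\hat{\mathbf x}_{\ell-1})\frac{1-\gamma c_j}{\gamma c_j}e^{\gamma c_jz}+o_P(1).$$
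*The leading term has exactly $\ell-1$ local extrema, all in $(0,\infty)$.*

The plot of the $\ell$th score against $Y$ therefore has spurious turning points, even if all the links are increasing. This resembles the horseshoe effect of multidimensional scaling [11].

## 4. Behaviour of the scree plot

Let $\hat\omega_r(x)=\prod_{i\le r}(x-\hat x_i)$. In a Leja sequence, $\hat x_{r+1}$ would maximize $|\hat\omega_r|$ on $[0,w]$. The EPLS thresholds do so up to the factor
$$T_w=e^{w/2}(1+9we^{4w+2})^{1/2},$$
which is free of $r$ and of the model, and tends to one as $w\to0$.

**Theorem 2.** *Assume (M$_K$) and (A$_1$)–(A$_4$). With probability tending to one, for all $1\le r<K$:*

*(i) $|\hat\omega_r(\hat x_{r+1})|\ge T_w^{-1}\max_{[0,w]}|\hat\omega_r|$;*

*(ii) $\Xi_{r+1}\le e^{w/2}(e\lambda_{r+1}w/r)^r$;*

*(iii) for a constant $C_w$ depending only on $w$,*
$$\frac{\sqrt{\lambda_0\lambda_1}}{e^{w/2}r^{1/4}}\Big(\frac{e\lambda_1w}{4r}\Big)^r\le\Xi_{r+1}\le e^{C_w\sqrt{r\log(r+1)}}\Big(\frac{e\lambda_{r+1}w}{4r}\Big)^r.$$

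Since $\lambda_{r+1}<1/2$, the scree values of the true directions lie under the envelope $(ew/(8r))^re^{o(r)}$, which depends on the window only. The lower bound shows that $e/8$ cannot be reduced: take noiseless models with $K>r$ and $\gamma c_1$ close to zero. The quantity $w/4$ in (iii) is the logarithmic capacity of the window. Observe also that heavier links have smaller exponents $\lambda_j$, and hence *smaller* upper bounds.

For any level $\eta>0$, the number of true directions with $\Xi_\ell>\eta$ is thus asymptotically bounded in terms of $\eta$ and $w$, whatever $K$ is. Letting the level depend on $n$ is not a remedy.

**Corollary 2.** *Fix $q$, $w$, $k_n$ and $d_n$ for which some model satisfies (A$_1$)–(A$_4$). Let $\eta_n\ge0$ be any deterministic sequence, and let $\tilde K=\min\{\ell\ge1:\Xi_{\ell+1}\le\eta_n\}$, with $\Xi_{p+1}=0$. There is a model satisfying (M$_K$) and (A$_1$)–(A$_4$), with these same $q,w,k_n,d_n$, for which $\mathbb P(\tilde K=K)\not\to1$.*

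## 5. Estimation of the number of directions

The amplitude of a direction is lost when the covariance is divided by the standard deviation of the score. We restore it by letting
$$D_\ell=\Xi_\ell\,\sigma_{\hat k_\ell}(\hat\beta_\ell^tX),\qquad \hat K=\#\{\ell\le p:\ D_\ell>\tau\,(n/k_n)^{1/q}\},$$
where $\tau>0$ is any constant.

**Theorem 3.** *Assume (M$_K$) and (A$_1$)–(A$_4$). For $\ell\le K$, the ratio $D_\ell/g_\ell(y_n)$ belongs to a fixed compact subset of $(0,\infty)$ with probability tending to one. For $\ell>K$, $D_\ell=o_P((n/k_n)^{1/q})$. Consequently $\mathbb P(\hat K=K)\to1$, and $\log D_\ell/\log Y_{(k_n)}\to c_\ell$ in probability for $\ell\le K$.*

The use of $q$ cannot be avoided, because $q$ fixes the boundary between signal and noise. The proof of Corollary 2 exhibits one distribution that has $K=1$ for one value of $q$ and $K=2$ for another.

## 6. Illustration

The analysis of farm incomes in [7] uses $w=\log3$ and finds $\gamma\simeq0.25$, $\hat k_1=97$, $\Xi_1=0.59$ and $\Xi_2=0.13$. The second direction is discarded on the basis of the last value.

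For this window, Theorem 2(ii) gives asymptotically $\Xi_4\le0.22$, $\Xi_5\le0.034$ and $\Xi_6\le0.0042$, in every model having that many directions.

Specific models give smaller values. Take $\gamma=1/4$ and $(c_1,c_2,c_3)=(3/2,5/4,1)$. With $\zeta=e^{-z/16}$ and $b=3^{-1/16}$, the function $H_{\hat{\mathbf x}_2}$ is proportional to $\zeta^2(\zeta-\zeta_1)(\zeta-\zeta_2)$ for some $\zeta_1,\zeta_2\in[b,1]$. Inequality (4) below, applied at $\zeta=b/2$, bounds the limit of $\Xi_3$ by $16(1-b)^2/b^4<0.093$. This third direction is estimated consistently, yet it scores below $0.13$ even without noise.

Finally, evaluate (2) with $\gamma=1/4$, $(c_1,c_2)=(1.893,0.64)$ and $\hat k_1=97$. The first two scree values are $0.59$ and $0.13$. We tuned the exponents to obtain this match and make no claim about the farm data. The computation only shows that the reported pair is compatible, in the limit, with two noiseless directions.

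## 7. Discussion

Under (A$_1$)–(A$_4$), the iterated EPLS procedure recovers all the directions and the subspace they span. Its scree plot reflects the regular variation indices and the window, and not the strength of the directions.

The results are asymptotic, with $p$ and $K$ fixed, and no simulation is reported. The constants in Theorem 3 deteriorate with $\ell$, so that high-order directions may require very large samples. Tied indices, infinite tail variances and windows of unbounded ratio are not covered. The limit distribution of the first threshold would require a second-order analysis and is left open.

## 8. Appendix: Proofs

Paragraph 8.1 contains three deterministic lemmas followed by three probabilistic ones. They are combined in Paragraph 8.2.

### 8.1. Preliminary results

The first lemma is classical.

**Lemma 1.** *Let $0<\mu_1<\dots<\mu_{r+1}$, let $z_1,\dots,z_r$ be distinct real numbers and let $\omega(z)=\prod_i(z-z_i)$. The matrix $[e^{-\mu_jz_i}]_{i,j\le r}$ is invertible. The linear combinations of the $e^{-\mu_jz}$ that vanish at $z_1,\dots,z_r$ are the multiples of a function $\omega M$, where $M>0$ and $\mu_1\le-M'/M\le\mu_{r+1}$ on $\mathbb R$. The coefficients of $\omega M$ are non-zero and alternate in sign.*

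*Proof.* For $a,b\in\mathbb R^m$, the Harish-Chandra–Itzykson–Zuber formula [16, 17] states that
$$\det[e^{a_ib_j}]=\frac{\Delta(a)\Delta(b)}{\prod_{j<m}j!}\int\exp\Big(\sum_{i,j}a_ib_j|O_{ij}|^2\Big)dO,$$
where $\Delta$ is the Vandermonde determinant and $dO$ is the Haar probability on the unitary group. With $m=r$, it shows that all the $r\times r$ minors of $[e^{-\mu_jz_i}]_{i\le r,\,j\le r+1}$ are non-zero and have the same sign. The combinations in question thus form a line. This line is spanned by the determinant with $m=r+1$, $a=-\mu$ and $b=(z_1,\dots,z_r,z)$, whose cofactors alternate in sign. In this determinant, $\Delta(b)$ is proportional to $\omega(z)$. The exponent in the integral is affine in $z$, with slope $-\sum_i\mu_i|O_{i,r+1}|^2\in[-\mu_{r+1},-\mu_1]$. The bounds on $M'/M$ follow. □

We now compare the criterion (2) with the nodal polynomial. Write $\|f\|_x^2=\int_x^\infty f^2$.

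**Lemma 2.** *Let $1\le r<K$, let $x_1,\dots,x_r\in[0,w]$ be distinct and let $\omega(x)=\prod_i(x-x_i)$. Then $\rho_{\mathbf x}=W|\omega|$, where, for all $x,x'\in[0,w]$:*

*(i) $\displaystyle\frac{\sqrt{\lambda_0\lambda_1}\,e^{-\lambda_1w}}{2r^{1/4}}\Big(\frac{e\lambda_1}r\Big)^r\le W(x)\le e^{\lambda_{r+1}w}\Big(\frac{e\lambda_{r+1}}r\Big)^r$;*

*(ii) $W(x)\le e^{\lambda_{r+1}w}(1+9we^{4w+2})^{1/2}\,W(x')$.*

*Proof.* We drop the subscript $\mathbf x$. By Lemma 1, $H=\pm\omega M$, so that $W(x)=\sqrt{2\lambda_0}M(x)/\|f\|_x$.

(i) From (1),
$$e^{-\lambda_0z}H(z)=\int_z^\infty f(t)e^{-\lambda_0t}dt.\tag{3}$$
The Cauchy–Schwarz inequality gives $\sqrt{2\lambda_0}|H(z)|\le\|f\|_z\le\|f\|_x$ for $z\ge x$. Hence, when $H(z)\ne0$,
$$\rho(x)\le|H(x)|/|H(z)|,\qquad z\ge x.\tag{4}$$
Take $z=w+r/\lambda_{r+1}$. Then $|\omega(z)|\ge(r/\lambda_{r+1})^r$ and $M(x)/M(z)\le e^{\lambda_{r+1}w+r}$, which proves the upper bound.

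Since $\lambda_0+\lambda_{r+1}<1$, we have $|f|\le(|\omega|+|\omega'|)M$. For $z\ge x$ and $t=z-x+w$, this gives
$$|f(z)|\le M(x)e^{\lambda_1w}(t^r+rt^{r-1})e^{-\lambda_1t}.$$
As $2\lambda_1<1$, both $t^re^{-\lambda_1t}$ and $rt^{r-1}e^{-\lambda_1t}$ have squared $L^2(0,\infty)$ norm at most $(2r)!/(2\lambda_1)^{2r+1}$. Therefore $W(x)\ge\sqrt{\lambda_0\lambda_1}e^{-\lambda_1w}(2\lambda_1)^r/\sqrt{(2r)!}$. The lower bound follows from $\sqrt{(2r)!}\le2r^{1/4}(2r/e)^r$.

(ii) The function (3) vanishes at $x_1,\dots,x_r$ and at $+\infty$. By Rolle's theorem, $f$ has zeros $0<z_1<\dots<z_r$, the first $r-1$ of which lie in $[0,w]$. Lemma 1 yields $f(z)=(z-z_r)J(z)$, where $J(z)=\pm\tilde M(z)\prod_{i<r}(z-z_i)$ and $-\tilde M'/\tilde M\le1/2$.

Let $z\in[0,w]$ and $h\ge2w$. For $i<r$ we have $|z-z_i|\le w\le|z+h-z_i|$, so $|J(z)|\le e^{h/2}|J(z+h)|$. The same bound holds with $2h$ in place of $h$. The identity $z-z_r=2(z+h-z_r)-(z+2h-z_r)$ then gives
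$$|f(z)|\le e^h\big(2|f(z+h)|+|f(z+2h)|\big).$$
Taking $L^2$ norms in $h\in[2w,2w+1]$, we obtain $|f(z)|\le3e^{2w+1}\|f\|_w$. Thus $\|f\|_0^2\le(1+9we^{4w+2})\|f\|_w^2$. Together with $M(x)/M(x')\le e^{\lambda_{r+1}w}$, this proves (ii). □

Estimates of the next type are known for relaxed Leja sequences, see [2, 5]. We include a short proof of the uniform version needed here.

**Lemma 3.** *Let $x_1,\dots,x_{r+1}\in[0,w]$, $\omega_j(x)=\prod_{i\le j}(x-x_i)$ and $\Omega_j=\max_{[0,w]}|\omega_j|$. Then $\Omega_j\ge2(w/4)^j$ for $j\ge1$. If $|\omega_j(x_{j+1})|\ge\Omega_j/T$ for $1\le j\le r$, then $\Omega_r\le(w/4)^re^{C\sqrt{r\log(r+1)}}$, where $C$ depends only on $T$.*

*Proof.* Among monic polynomials of degree $j\ge1$, the Chebyshev polynomial of $[0,w]$ has the least sup norm, namely $2(w/4)^j$. Hence $b_j:=\log(\Omega_j/(2(w/4)^j))\ge0$.

The product $\prod_{j\le r}|\omega_j(x_{j+1})|$ is the modulus of a Vandermonde determinant. Writing it in the monic Chebyshev basis and applying Hadamard's inequality bounds it by $(r+1)^{(r+1)/2}\prod_{j=1}^r2(w/4)^j$. Therefore
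$$\sum_{j=1}^rb_j\le S:=r\log T+\tfrac12(r+1)\log(r+1).$$
Besides, $\Omega_{j+1}\le w\Omega_j$ implies $b_r\le b_{r-i}+i\log4$. Averaging over $0\le i<m$, with $m\le r$, gives $b_r\le S/m+(m-1)\log2$. It remains to choose $m=\lceil\sqrt{r\log(r+1)}\rceil$. □

In the next three lemmas, (M$_K$) and (A$_1$)–(A$_4$) are assumed.

**Lemma 4.** *We have $k_n^{-1}\sum_{i\le k_n}\|\varepsilon_{(i)}\|^2=o_P(s_{K+1}^2)$. Moreover, $|I|^{-1}\sum_{i\in I}\|\varepsilon_{(i)}\|=o_P(s_K)$ uniformly over the sets $I\subset\{1,\dots,k_n\}$ with $|I|\ge d_n$.*

*Proof.* With probability tending to one, $Y_{(k_n)}\ge y_n/2$. On this event, $\sum_{i\le k_n}\|\varepsilon_{(i)}\|^q\le\sum_{i\le n}\|\varepsilon_i\|^q\mathbb 1_{\{Y_i\ge y_n/2\}}$. The right-hand side has expectation $o(n)$ by dominated convergence. Both claims follow from Jensen's inequality, using $q>2$ and (A$_4$). □

Put $g_0(y)=y$, $c_0=1$, $s_0=\gamma y_n/(1-\gamma)$ and $a_j=\gamma c_j$ for $0\le j\le K$.

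**Lemma 5.** *For $0\le j\le K$, the function $t\mapsto g_j(Y_{(\lceil k_nt\rceil)})/s_j$ converges in probability to $t\mapsto(1-a_j)t^{-a_j}/a_j$, both in $L^2(0,1)$ and uniformly on compact subsets of $(0,1]$.*

*Proof.* Write $Y_{(i)}=U(1/\xi_i)$, where $\xi_1<\dots<\xi_n$ are uniform order statistics, and note that $g_j\circ U\in RV_{a_j}$. By Chebyshev's inequality and monotonicity, $n\xi_{\lceil k_nt\rceil}/k_n\to t$ uniformly on $(0,1]$ in probability. The uniform convergence theorem [6, Theorem 1.5.2] gives the locally uniform convergence.

Let $\eta\in(0,1)$. By Daniels' identity [9], the event $\{n\xi_i\ge\eta i\text{ for all }i\}$ has probability $1-\eta$. Fix $a\in(a_j,1/2)$. On the intersection of this event with $\{\xi_{k_n}\le2k_n/n\}$, and for $n$ large, Potter's bounds [6, Theorem 1.5.6] dominate the function by a multiple of $(\eta t)^{-a}$. This bound is square integrable and $\eta$ is arbitrary, so the convergence also holds in $L^2$. □

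From now on, $k\in\mathcal K_n$ is identified with $x=\log(k_n/k)$, which ranges over a set $\mathcal X_n\subset[0,w]$. For a function $\psi$ on $\mathcal X_n$, let $\|\psi\|_\infty$ be its sup norm, and let $\|\psi\|_L$ be the sum of $\|\psi\|_\infty$ and of its Lipschitz constant. Define
$$C_x(A,B)=\frac k{k_n}\operatorname{cov}_k(A,B),\qquad Z_0=\frac Y{s_0},\qquad Z_j=\frac{\beta_j^tX}{s_j}\quad(1\le j\le K),$$
$$\hat\phi_j(x)=C_x(Z_j,Z_0),\qquad N(x)=C_x(Q_K\varepsilon,Z_0),\qquad \phi_j(x)=\int_x^\infty e^{-(\lambda_0+\lambda_j)z}dz.$$

**Lemma 6.** *(i) For $0\le i,j\le K$, $C_x(Z_i,Z_j)=\int_x^\infty e^{-(\lambda_i+\lambda_j)z}dz+o_P(1)$, uniformly on $\mathcal X_n$.*

*(ii) For $1\le j\le K$, $\|\hat\phi_j-\phi_j\|_L=o_P(1)$. Besides, $\|N\|_\infty=o_P(s_{K+1})$ and $\|N\|_L=o_P(s_K)$.*

*Proof.* For $j\ge1$, $Z_j=g_j(Y)/s_j+\beta_j^t\varepsilon/s_j$. By Lemma 4, the second term is negligible in mean square over the first $k_n$ sorted observations. Assertion (i) then follows from Lemma 5 and from the identity
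$$\int_0^tv^{-a_i-a_j}dv-\frac1t\int_0^tv^{-a_i}dv\int_0^tv^{-a_j}dv=\frac{a_ia_j}{(1-a_i)(1-a_j)}\,\frac{t^{\lambda_i+\lambda_j}}{\lambda_i+\lambda_j}$$
at $t=e^{-x}$. The bound on $\|N\|_\infty$ follows from Lemma 4 and the Cauchy–Schwarz inequality.

For the Lipschitz constants, let $\bar A_i$ be the mean of the first $i$ sorted values of $A$. For $k'<k$ in $\mathcal K_n$, the updating formula for covariances [20] reads
$$C_x(A,B)-C_{x'}(A,B)=\frac1{k_n}\sum_{k'<i\le k}\frac{i-1}i(\bar A_{i-1}-A_{(i)})(\bar B_{i-1}-B_{(i)}).\tag{5}$$
If $A=g_j(Y)/s_j$ with $0\le j\le K$, Lemma 5 gives $\bar A_{i-1}-A_{(i)}=(i/k_n)^{-a_j}+o_P(1)$, uniformly in $e^{-w}k_n\le i\le k_n$. With $B=Z_0$, the sum (5) thus equals $\phi_j(x)-\phi_j(x')+o_P(1)(k-k')/k_n$, uniformly in $k$ and $k'$.

If $A=\varepsilon$ and $B=Z_0$, the norm of (5) is at most
$$O_P(1)\,\frac1{k_n}\sum_{k'<i\le k}\big(\|\bar\varepsilon_{i-1}\|+\|\varepsilon_{(i)}\|\big)=o_P(s_K)\,\frac{k-k'}{k_n},$$
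by Lemma 4 and because $k-k'\ge d_n$. Since $(k-k')/k_n\le|x-x'|$, assertion (ii) is proved. □

### 8.2. Proofs of main results

Remainders are uniform in $x\in\mathcal X_n$, and we work on events whose probability tends to one. The vector
$$V(x):=C_x(X,Z_0)=\sum_{j=1}^Ks_j\hat\phi_j(x)\beta_j+N(x)$$
is a positive multiple of $\operatorname{cov}_k(X,Y)$.

**Proof of Proposition 2.** Let (S$_r$) be the statement that, for some $\delta>0$, the points $\hat x_1,\dots,\hat x_r$ are at mutual distances at least $\delta$ with probability tending to one. It is trivial for $r\le1$. Assume (S$_r$) for some $0\le r\le K$. When $r<K$, abbreviate $H_{\hat{\mathbf x}_r}$, $f_{\hat{\mathbf x}_r}$ and $\alpha_j(\hat{\mathbf x}_r)$ to $H$, $f$ and $\alpha_j$. These objects depend continuously on $\hat{\mathbf x}_r$, which ranges over the compact set of $\delta$-separated $r$-tuples.

*Step 1: the kernel of $P_r$.* Let $\Phi=[\phi_j(\hat x_i)]_{j,i\le r}$ and $\hat\Phi=[\hat\phi_j(\hat x_i)]_{j,i\le r}$. By Lemma 1 and compactness, $\Phi^{-1}$ is bounded, so Lemma 6 gives $\hat\Phi^{-1}=\Phi^{-1}+o_P(1)$. For a scalar or vector function $\psi$, put
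$$A_j(\psi)=\sum_{i\le r}(\hat\Phi^{-1})_{ij}\,\psi(\hat x_i),\qquad \mathcal I\psi=\sum_{j\le r}\hat\phi_j\,A_j(\psi).$$
Then $\mathcal I\psi$ coincides with $\psi$ at $\hat x_1,\dots,\hat x_r$, and $A_j(\hat\phi_m)=\mathbb 1_{\{j=m\}}$ for $m\le r$. When $r<K$, (3) shows that
$$\phi_{r+1}(x)-\sum_{j\le r}\alpha_j\phi_j(x)=e^{-\lambda_0x}H(x).\tag{6}$$
This function vanishes at the nodes, whence $A_j(\hat\phi_{r+1})=\alpha_j+o_P(1)$.

By Proposition 1, the vectors $v_j=A_j(V)/s_j$, $j\le r$, span the kernel of $P_r$. They satisfy $v_j=\beta_j+Q_rv_j$ and, by Lemma 6,
$$Q_rv_j=\frac{s_{r+1}}{s_j}\big(\alpha_j\beta_{r+1}+o_P(1)\big)\ \text{ if }r<K,\qquad Q_Kv_j=o_P\Big(\frac{s_{K+1}}{s_j}\Big)\ \text{ if }r=K.\tag{7}$$
In particular, $P_r-Q_r=o_P(1)$.

*Step 2: the deflated covariance.* Since $\mathcal IV(x)$ belongs to the kernel of $P_r$,
$$P_rV=P_r(V-\mathcal IV),\qquad V-\mathcal IV=\sum_{m=r+1}^Ks_m(\hat\phi_m-\mathcal I\hat\phi_m)\beta_m+N-\mathcal IN.\tag{8}$$
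Let $r<K$ from now on. By (6) and Lemma 6(ii), the function
$$E(x)=s_{r+1}^{-1}(V-\mathcal IV)(x)-e^{-\lambda_0x}H(x)\beta_{r+1}$$
satisfies $\|E\|_L=o_P(1)$. It also vanishes at the nodes. Hence $\|E(x)\|\le o_P(1)\min_i|x-\hat x_i|$, the minimum being read as $1$ if $r=0$.

On the other hand, Lemma 1, the separation of the nodes and compactness give $|H(x)|\ge c\min_i|x-\hat x_i|$ on $[0,w]$, for a constant $c>0$. The error is therefore small in relative terms, even at the candidates adjacent to a node:
$$P_rV(x)=s_{r+1}e^{-\lambda_0x}H(x)\big(\beta_{r+1}+o_P(1)\big).\tag{9}$$

*Step 3: the correlation.* At a node, $\hat\rho_{r+1}$ and $\rho_{\hat{\mathbf x}_r}$ both vanish. At any other $x\in\mathcal X_n$, let $u=\operatorname{sign}(H(x))\,u_{r+1}(k)$. By (9), $u=\beta_{r+1}+o_P(1)$. Since $u^tv_j=0$, (7) gives
$$u^t\beta_j=-\frac{s_{r+1}}{s_j}\big(\alpha_j+o_P(1)\big),\qquad j\le r.\tag{10}$$
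Consequently,
$$\frac{u^tX}{s_{r+1}}=Z_{r+1}-\sum_{j\le r}\alpha_jZ_j+\sum_{j=1}^Ko_P(1)\,Z_j+\frac{u^tQ_K\varepsilon}{s_{r+1}}.$$
Lemmas 4 and 6(i) yield $C_x(u^tX,u^tX)=s_{r+1}^2(\|f\|_x^2+o_P(1))$. Here $\|f\|_x\ge\|f\|_w$ is bounded away from zero by compactness. Likewise, $C_x(Z_0,Z_0)=e^{-2\lambda_0x}/(2\lambda_0)+o_P(1)$. Combining with (9),
$$\hat\rho_{r+1}(k)=\frac{\|P_rV(x)\|}{\sqrt{C_x(u^tX,u^tX)\,C_x(Z_0,Z_0)}}=\rho_{\hat{\mathbf x}_r}(x)+o_P(1).$$

*Step 4: separation.* The functions $\rho_{\mathbf x}$ are equicontinuous over $\delta$-separated tuples, and $\mathcal X_n$ becomes dense in $[0,w]$ because $d_n/k_n\to0$. Thus
$$\Xi_{r+1}=\rho_{\hat{\mathbf x}_r}(\hat x_{r+1})+o_P(1)=\max_{[0,w]}\rho_{\hat{\mathbf x}_r}+o_P(1).\tag{11}$$
Let $r\ge1$. By Lemma 2(i) and the first assertion of Lemma 3, this maximum exceeds a positive constant. Lemma 2(i) also bounds $\rho_{\hat{\mathbf x}_r}(x)$ by a constant multiple of $\min_i|x-\hat x_i|$. Hence (11) implies (S$_{r+1}$), and the induction is complete. □

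**Proof of Theorem 1.** By Lemma 1, the coefficients in (1) alternate strictly in sign, so $\alpha_r(\mathbf x)>0$. The claim on $\kappa_1,\dots,\kappa_{K-1}$ follows by compactness.

Let $\varsigma_\ell$ be the sign of $H_{\hat{\mathbf x}_{\ell-1}}(\hat x_\ell)$ and let $u=\varsigma_\ell\hat\beta_\ell$. By (9) and (10) with $r=\ell-1$, we have $u=\beta_\ell+o_P(1)$ and
$$(I_p-Q_{\ell-1})u=-\kappa_{\ell-1}\theta_{\ell-1}\beta_{\ell-1}+o_P(\theta_{\ell-1}).$$
Next, $u$ belongs to the kernel of $P_\ell$, so that $u=\sum_{j\le\ell}(u^t\beta_j)v_j$, where the $v_j$ are those of Step 1 with $r=\ell$. By (7), $Q_\ell u=\kappa_\ell\theta_\ell\beta_{\ell+1}+o_P(\theta_\ell)$. Since $\|u\|=1$, it follows that $u^t\beta_\ell=1+O_P(\theta_{\ell-1}^2+\theta_\ell^2)$. This proves the expansion.

Finally, the kernel of $P_\ell$ is the graph of the linear map $B:\beta_j\mapsto Q_\ell v_j$, $j\le\ell$. Hence $\|P_\ell-Q_\ell\|=\|B\|(1+\|B\|^2)^{-1/2}$, and (7) gives $\|B\|=\kappa_\ell\theta_\ell+o_P(\theta_\ell)$. □

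**Proof of Corollary 1.** The expansion follows from (10), from $\varsigma_\ell\hat\beta_\ell=\beta_\ell+o_P(1)$ and from the uniform convergence theorem. Let $\Psi$ be its leading term and $f=f_{\hat{\mathbf x}_{\ell-1}}$. Differentiating term by term gives $\Psi'(z)=-e^z(e^{-z/2}f(z))'$.

As seen in the proof of Lemma 2, $f$ has $\ell-1$ positive zeros, and $e^{-z/2}f(z)\to0$ at $+\infty$. By Rolle's theorem, $\Psi'$ has $\ell-1$ positive zeros. Lemma 1, applied to $e^{-z}\Psi'(z)$, shows that they are simple and that there are no others. □

**Proof of Theorem 2.** Let $x^*$ maximize $|\hat\omega_r|$ on $[0,w]$. The maximum in (11) is bounded away from zero, so that, with $W$ as in Lemma 2,
$$W(\hat x_{r+1})\,|\hat\omega_r(\hat x_{r+1})|\ge(1-o_P(1))\,W(x^*)\,|\hat\omega_r(x^*)|.$$
Lemma 2(ii) gives (i), the factor $1-o_P(1)$ being absorbed since $\lambda_{r+1}<1/2$.

Assertion (ii) follows from (11), Lemma 2(i) and $|\hat\omega_r|\le w^r$. Assertion (iii) follows from (11), Lemma 2(i) and Lemma 3, whose hypothesis holds with $T=T_w$ by (i). In both cases, the remainder in (11) is absorbed by the strict inequalities $e^{\lambda_jw}<e^{w/2}$. □

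**Proof of Corollary 2.** Since some model satisfies (A$_1$)–(A$_4$), there is $a\in(1/q,1/2)$ such that $(n/d_n)^{1/q}=O((n/k_n)^a)$. Let $p=2$, let $1-F(y)=y^{-1/\gamma}$ for $y\ge1$ with $\gamma<1/2$, and let $X=Y^{c_1}\beta_1+Y^{c_2}\beta_2$.

Suppose first that $\eta:=\limsup\eta_n>0$. Choose $a<\gamma c_2<\gamma c_1<1/2$, with $\lambda_2$ so small that $e^{w/2}e\lambda_2w<\eta$. The assumptions hold with $K=2$ and $\varepsilon=0$. By Theorem 2(ii), $\mathbb P(\tilde K=1)\to1$ along a subsequence.

Suppose now that $\eta_n\to0$. Choose $0<\gamma c_2<1/q$ and $a<\gamma c_1<1/2$. The assumptions hold with $K=1$ and $\varepsilon=Y^{c_2}\beta_2$. The same distribution also satisfies them with $K=2$, $\varepsilon=0$ and $q$ replaced by any $q'>aq/(\gamma c_2)$. By Theorem 2(iii), $\Xi_2$ is bounded away from zero, so $\mathbb P(\tilde K=2)\to1$. □

**Proof of Theorem 3.** By definition, with $x=\hat x_\ell$,
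$$D_\ell=\frac{\|P_{\ell-1}\operatorname{cov}_{\hat k_\ell}(X,Y)\|}{\sigma_{\hat k_\ell}(Y)}=\frac{e^{x/2}\,\|P_{\ell-1}V(x)\|}{\sqrt{C_x(Z_0,Z_0)}}.$$
For $\ell\le K$, (9) gives $D_\ell/s_\ell=\sqrt{2\lambda_0}\,e^{\hat x_\ell/2}|H_{\hat{\mathbf x}_{\ell-1}}(\hat x_\ell)|+o_P(1)$. The leading term is bounded away from zero and infinity by (S$_\ell$).

For $\ell>K$, (8) with $r=K$ and Lemma 6 give
$$\|P_{\ell-1}V\|_\infty\le\|P_KV\|_\infty\le\|N-\mathcal IN\|_\infty=o_P(s_{K+1}).$$
Since $s_{K+1}=o(s_K)$, $\hat K$ is consistent. The last claim follows from $\log g_\ell(y_n)/\log y_n\to c_\ell$ and from $Y_{(k_n)}/y_n\to1$ in probability. □
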